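# A Short Proof of the Efromovich–Pinsker Oracle Inequality for Multiwavelets

Claude

*Autonomous unpublished manuscript*

***Abstract*—Efromovich, Lakey, Pereyra, and Tymes state that the Efromovich–Pinsker (EP) biwavelet estimator matches the risk of its oracle up to a constant, both for a signal and, with cristina biwavelets, for its derivative. We give a short proof based on one deterministic inequality. It bounds the distance from the estimator to the oracle through the oracle's variance, so no bias has to be analyzed. Besides their summability and fourth-moment conditions, suitably read, we use assumptions that the printed statement leaves open: a stable and nondegenerate transform, bounded thresholds exceeding one, and a sufficiently accurate variance estimate. For the derivative we also need a local transform and either $O(n^{1/2})$ coefficients at the finest scale, which covers the first of their two printed cutoffs, or 32 bounded moments of the errors. With the second cutoff and only eight moments, the assertion about the derivative is false.**

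***Index Terms*—Block shrinkage, derivative, multiwavelets, oracle inequality.**

## I. Introduction

BLOCK shrinkage suits multiwavelets because it uses only the total variance of a block of empirical coefficients. Correlations within the block do not enter the estimator. Theorem 1 of Efromovich, Lakey, Pereyra, and Tymes [6] supports this approach: it compares the EP estimator with a linear oracle that knows the energy of the signal in every block.

The proof in [6] is an outline. It invokes $m$-dependence and the Fourier argument of Efromovich and Pinsker [7], and it refers to [4] for details. We know [4] and [7] through that description. A written-out EP argument, for densities, is in [5, Sec. 8]. It computes the difference of the empirical and oracle weights on retained and discarded blocks, and it controls the resulting terms with moment and exponential inequalities. For Gaussian noise, Cai [1] and Cavalier and Tsybakov [2] prove oracle inequalities for blockwise Stein rules. These works give sharper constants than [6] asks for.

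The closest predecessor of our argument is the analysis of Stein block thresholding by Chesneau, Fadili, and Starck [3]. From it we take the idea of bounding a block pathwise and paying a remainder only when the noise is large. There the remainder is paid once the noise energy exceeds a quarter of the threshold, which is too crude for EP thresholds near one. The triangle inequality between estimator, oracle, and signal is classical; see [5, Eq. (8.2)].

Let us explain the simplification. On a block with a strong signal, the estimator and the oracle are both close to the data. On a block with a weak signal, both are close to zero. In either case their mean squared distance is controlled by the *variance* of the oracle, plus a summable remainder. Thus, only finite sums are compared, and neither truncation bias nor discretization bias appears. For the signal itself, the argument uses no dependence structure and no exponential inequality.

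Section II states the assumptions and proves the inequality for the signal. Section III adds the one estimate needed for the derivative, under a restriction on the cutoff or on the moments. Section IV checks the condition on the variance estimate and shows that the statement in [6] cannot be taken without qualifications.

## II. Oracle Inequality for Multiwavelet Denoising

The observations are

$$Y_l=f(l/n)+\sigma\epsilon_l,\qquad l=1,\dots,n. \tag{1}$$

Here $f$ is bounded, $\sigma>0$, and the errors are independent with zero mean, unit variance, and $E\epsilon_l^8\le K$. Throughout, $K$ is a fixed constant and $C$ denotes positive constants depending only on $K$ and $\sigma$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L^2[0,1]$, and $\|X\|_p=(E|X|^p)^{1/p}$.

Let $\Phi_{j,k}$ and $\Psi_{j,k}$, $0\le k<2^j$, be the periodized scaling and wavelet vectors of a finitely supported biwavelet. We use the scales $j_0\le j\le J$, where $2^J\le n$. Fix the order of the derivative, $\nu\in\{0,1\}$. We assume that, whenever $g$ lies in the span of the $\Phi_{j_0,k}$ and $h=g+\sum_{j,k}d_{j,k}\Psi_{j,k}$,

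$$K^{-1}\|h^{(\nu)}\|^2\le\|g^{(\nu)}\|^2+\sum_{j,k}4^{\nu j}|d_{j,k}|^2\le K\|h^{(\nu)}\|^2. \tag{2}$$

For $\nu=0$, this is the Riesz basis property. For $\nu=1$, it is the property for which cristina biwavelets are designed; see Section III.

Let $D_{j,k}$ be the wavelet coefficients of $f$. A discrete biwavelet transform (DBWT), linear in the observations, produces empirical coefficients $\hat S_k$ and $\hat D_{j,k}$, which may be biased. Scale $j$ is cut into $2^j/L_j$ blocks of $L_j$ consecutive indices. For a block $B$, let $D_B$ and $\hat D_B$ be the corresponding vectors in $\mathbb R^{2L_j}$. As in [6], the total variance of a block depends only on its scale:

$$V_j=E|\hat D_B-E\hat D_B|^2=L_j\sigma^2v_j,\qquad K^{-1}\le nv_j\le K. \tag{3}$$

For $\nu=1$, we also use locality. Each component of $\hat D_{j,k}$ equals $\sum_l a_lY_l$, where

$$|a_l|\le K2^{j/2}/n,\qquad a_l=0\ \text{ if }\ \operatorname{dist}(l/n,\,k2^{-j}+\mathbb Z)>K2^{-j}. \tag{4}$$

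The EP oracle is

$$\hat f^*=\sum_k\hat S_k\Phi_{j_0,k}+\sum_{j=j_0}^J\sum_B w_B\sum_{k\in B}\hat D_{j,k}\Psi_{j,k},\qquad w_B=\frac{|D_B|^2}{|D_B|^2+V_j}.$$

The EP estimator $\hat f$ replaces $w_B$ by

$$\hat w_B=\Big(1-\frac{\hat V_j}{|\hat D_B|^2}\Big)I\big(|\hat D_B|^2>c_j\hat V_j\big),\qquad \hat V_j=L_j\hat\sigma^2\hat v_j. \tag{5}$$

The parameters $j_0$, $J$, $L_j$, and $c_j$ may depend on $n$. We assume that

$$1<c_j\le K,\qquad \sum_{j=j_0}^J2^jL_j^{-2}(c_j-1)^{-3}\le K, \tag{6}$$

and that, for every block,

$$E\big(|\hat D_B|^2-V_j-|D_B|^2\big)^4\le Kn^{-2}\big(|D_B|^2+L_j/n\big)^2. \tag{7}$$

Finally, put $u_j=(\hat V_j/V_j)^{1/2}$. With $p=4$ for $\nu=0$ and $p=16$ for $\nu=1$, we assume that

$$Eu_j^2\le K,\qquad \|(1-u_j)_+\|_p\le KL_j^{-1/2}. \tag{8}$$

The variance estimate may depend on the data in any way. Known variances give $u_j=1$.

These conditions relate to the printed ones as follows.

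i) Condition (6) of [6] contains $n/2^j$. This is the number of coefficient vectors at scale $j$ in the indexing of [6, Eq. (3)], and it becomes $2^j$ in the indexing of the estimator. The printed factor is $c_j^{-3}$, whereas we use the customary EP threshold $c_j-1$ [5]. The two versions are equivalent when the $c_j$ stay in a compact subset of $(1,\infty)$. Section IV shows that the printed version fails if either end of this range is left unrestricted.

ii) Condition (7) of [6] has an additional factor $L_j^{-2}$ on the right, so it implies ours.

iii) We read the relation $v_j=O(1/n)$ of [6] as an exact order. No accuracy is prescribed there for $\hat V_j$, but some is needed, since $\hat V_j=0$ switches the shrinkage off.

iv) Two cutoffs are printed: $2^{J-1}\le n^{1/(2N+1)}\le2^J$, where $N$ is the wavelet regularity, and $J=\lfloor\log_2n\rfloor$. For the signal we allow both. For the derivative, the first gives $4^J\le4n$ whenever $N\ge1/2$, and so it is covered below. The second is covered for errors with 32 moments, including Gaussian and Tukey noise.

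*Theorem 1:* Assume (1)–(3) and (6)–(8). If $\nu=1$, assume also (4) and one of the following:

(a) $4^J\le Kn$;

(b) $E\epsilon_l^{32}\le K$ for all $l$.

Let $\mathcal V=E\|\hat f^{*(\nu)}-E\hat f^{*(\nu)}\|^2$ be the variance of the oracle. Then

$$E\|\hat f^{(\nu)}-\hat f^{*(\nu)}\|^2\le C(\mathcal V+n^{-1}). \tag{9}$$

If, in addition, $f^{(\nu)}$ is a nonzero element of $L^2[0,1]$, then

$$E\|\hat f^{(\nu)}-f^{(\nu)}\|^2\le C_f\,E\|\hat f^{*(\nu)}-f^{(\nu)}\|^2, \tag{10}$$

where $C_f=C\{1+(1+\sup|f|/\sigma)^2\|f^{(\nu)}\|^{-2}\}$ does not depend on $n$.

The proof rests on an inequality for real numbers.

*Lemma 1:* Let $r,u\ge0$ and $c>1$. Put $\tau=1-c^{-1/2}$ and $\hat w=(1-u^2/r^2)I(r^2>cu^2)$, with $\hat w=0$ when $r=0$. Then

$$(1-\hat w)r\le c^{1/2}u. \tag{11}$$

Moreover, if $p\ge2$ and $(r-1)_++(1-u)_+\le\alpha+\beta$ with $\alpha,\beta\ge0$, then

$$(\hat wr)^2\le16\alpha^2+4\tau^{2-p}(2\beta)^p. \tag{12}$$

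*Proof:* If $r\le c^{1/2}u$, then $\hat w=0$ and both claims are immediate. Otherwise $(1-\hat w)r=u^2/r\le u$, which gives (11). Put

$$G=(r-1)_++(1-u)_+=\max(r,1)-\min(u,1).$$

Then $\hat wr=(r-u)(1+u/r)\le2G$. Also $G>\tau$, because $\min(u,1)<c^{-1/2}\max(r,1)$. Now either $G\le2\alpha$, or $\tau<G\le2\beta$. In the second case $G^2\le\tau^{2-p}(2\beta)^p$. ∎

*Proof of Theorem 1:* Put $\tau_j=1-c_j^{-1/2}$. Since $(c_j-1)/(2K)\le\tau_j<1$, condition (6) gives

$$\sum_j2^jL_j^{-2}\tau_j^{-2}\le\sum_j2^jL_j^{-2}\tau_j^{-3}\le C. \tag{13}$$

*Step 1: one block.* Fix a block, drop the subscripts, and normalize:

$$y=V^{-1/2}\hat D_B,\qquad s=|D_B|^2/V,\qquad Z=|y|^2-1-s.$$

Then $w=s/(1+s)$, and $\hat w$ is the weight of Lemma 1 with $r=|y|$. By (3) and (7),

$$\|Z\|_4\le C\{(1+s)/L\}^{1/2},\qquad\text{hence}\qquad E|y|^2\le C(1+s). \tag{14}$$

We claim that there are numbers $\rho_j$ such that

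$$E(\hat w-w)^2|y|^2\le C(w^2+4^{-\nu j}\rho_j),\qquad \sum_j2^j\rho_j\le C. \tag{15}$$

If $s>1$, then (11) gives

$$|\hat w-w|\,|y|\le c^{1/2}u+|y|/(1+s).$$

The right side has bounded mean square by (8) and (14). Since $w>1/2$, the claim holds for this block.

If $s\le1$, then $Ew^2|y|^2\le Cw^2$, so it remains to bound $E\hat w^2|y|^2$. We have $(|y|-1)_+\le(|y|^2-1)_+\le s+|Z|$. Apply (12) with $p=4$, $\alpha=s\le2w$, and $\beta=|Z|+(1-u)_+$. By (8) and (14), $\|\beta\|_4\le CL^{-1/2}$, so

$$E\hat w^2|y|^2\le C(w^2+\tau^{-2}L^{-2}).$$

In view of (13), this proves (15) for $\nu=0$. For $\nu=1$, only this last bound needs strengthening, and that is done in Section III.

*Step 2: summation.* The difference $\hat f-\hat f^*$ has no scaling part. By (2) and (15),

$$E\|\hat f^{(\nu)}-\hat f^{*(\nu)}\|^2\le C\sum_{j,B}4^{\nu j}w_B^2V_j+C\sum_j\frac{2^j}{L_j}V_j\rho_j.$$

The first sum is at most $K\mathcal V$, by (2) applied to $\hat f^*-E\hat f^*$. The second is at most $C/n$, by (3) and (15). This proves (9).

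*Step 3: the remainder.* The risk of the oracle is $R=b^2+\mathcal V$, where $b=\|E\hat f^{*(\nu)}-f^{(\nu)}\|$. The oracle is linear in the data, so $\hat f^{*(\nu)}=\sum_lY_lh_l$ with nonrandom functions $h_l$, and $\mathcal V=\sigma^2\sum_l\|h_l\|^2$. The Cauchy–Schwarz inequality gives

$$\|f^{(\nu)}\|\le b+\sup|f|\sum_l\|h_l\|\le b+\frac{\sup|f|}{\sigma}(n\mathcal V)^{1/2}\le\Big(1+\frac{\sup|f|}{\sigma}\Big)(nR)^{1/2}.$$

Thus $n^{-1}\le(1+\sup|f|/\sigma)^2\|f^{(\nu)}\|^{-2}R$. Together with $\mathcal V\le R$, (9), and the triangle inequality, this proves (10). ∎

## III. Cristina Biwavelets and the Derivative

A cristina biwavelet comes with a second, roughened biorthogonal biwavelet $(\Phi^-,\Psi^-)$; see [6, Sec. III] and [8]. Differentiation sends $\Psi_{j,k}$ to $\pm2^j\Psi^-_{j,k}$ and sends the scaling space into the roughened scaling space. Hence (2) with $\nu=1$ is the Riesz basis property of the roughened system. As in [6], we consider members of the family for which these systems are Riesz bases.

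Condition (4) describes a finite prefilter followed by the pyramid algorithm, provided the scaling functions and dual wavelets are bounded. Indeed, the prefilter forms $\sum_lY_lg_l$, where each $g_l$ is bounded and supported within $O(1/n)$ of $l/n$. The algorithm then returns the inner products of this function with the dual wavelets.

Differentiation multiplies the remainder at scale $j$ by $4^j$, and (6) has no factor to offset this. We gain the factor by using $p=16$ in Lemma 1, after a standard truncation of the errors.

We need Rosenthal's inequality [10]: for independent centered variables $X_i$ and $q\ge2$,

$$E\Big|\sum X_i\Big|^q\le C_q\Big\{\Big(\sum EX_i^2\Big)^{q/2}+\sum E|X_i|^q\Big\}. \tag{16}$$

In particular, with another constant $C_q$,

$$\Big\|\sum X_i\Big\|_q^2\le C_q\sum\|X_i\|_q^2. \tag{17}$$

Put $\delta_j=(2^j/n)^3$ in case (a) of Theorem 1, and $\delta_j=0$ in case (b).

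*Lemma 2:* Under the assumptions of Theorem 1 for $\nu=1$, every block with $s\le1$ admits a random vector $y'$ such that

$$E|y-y'|^2\le K\delta_j,\qquad \big\|(|y'|^2-1-s)_+\big\|_{16}\le CL^{-1/2}.$$

*Proof:* Write $y=\mu+\sum_lb_l\epsilon_l$, where $\mu=Ey$ and $\sum_l|b_l|^2=1$. Let $M=(n/2^j)^{1/2}\ge1$. In case (a), let $\epsilon'_l$ be $\epsilon_lI(|\epsilon_l|\le M)$ minus its mean. In case (b), let $\epsilon_l'=\epsilon_l$. In both cases $E\epsilon_l'^2\le1$ and $E(\epsilon_l-\epsilon_l')^2\le K\delta_j$, since $E\epsilon_l^2I(|\epsilon_l|>M)\le KM^{-6}$.

Set $\xi=\sum_lb_l\epsilon_l'$ and $y'=\mu+\xi$. The first claim follows at once, and (14) gives

$$|\mu|^2\le E|y'|^2\le E|y|^2\le1+s+CL^{-1/2}. \tag{18}$$

By (3) and (4), each coordinate $L^{1/2}\xi_i$ is a combination of at most $CM^2$ variables $\epsilon_l'$, with weights bounded by $C/M$. In case (a), its terms are bounded by $C$ and have total variance at most $C$, so (16) gives $\|\xi_i\|_{32}\le CL^{-1/2}$. In case (b), (17) gives the same bound. Therefore

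$$|y'|^2-E|y'|^2=\sum_{i=1}^{2L}W_i,\qquad W_i=2\mu_i\xi_i+\xi_i^2-E\xi_i^2,$$

where $\|W_i\|_{16}^2\le C(\mu_i^2L^{-1}+L^{-2})$.

By (4), each coordinate shares errors with at most $C$ others. The coordinates thus split into at most $C+1$ classes, each consisting of independent variables. Applying (17) to each class yields

$$\big\||y'|^2-E|y'|^2\big\|_{16}^2\le C(1+|\mu|^2)/L. \tag{19}$$

The second claim follows from (18) and (19). ∎

*Proof of (15) for $\nu=1$:* Let $s\le1$ and $X=(|y'|^2-1-s)_+$. Then $(|y|-1)_+\le|y-y'|+s+X$. Apply (12) with $p=16$, $\alpha=s+|y-y'|$, and $\beta=X+(1-u)_+$. Lemma 2 and (8) give

$$E\hat w^2|y|^2\le C\big\{w^2+\delta_j+L^{-2}\tau^{-2}(L\tau^2)^{-6}\big\}.$$

By (13), $L^2\tau^3\ge2^j/C$. Since $L\le2^j$,

$$(L\tau^2)^3=(L^2\tau^3)^2/L\ge2^j/C,$$

and so $(L\tau^2)^{-6}\le C4^{-j}$. We may therefore take $\rho_j=L_j^{-2}\tau_j^{-2}+4^j\delta_j$. The sum $\sum_j2^j\rho_j$ is bounded by (13) and, in case (a), by $\sum_{j\le J}(4^j/n)^3\le C$. This completes the proof of Theorem 1. ∎

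With $\epsilon'_l=\epsilon_l$ and the exponents $8$ and $4$ in place of $32$ and $16$, the calculation leading to (19) needs only eight moments. It shows that, under (3) and (4), condition (7) holds whenever the empirical coefficients are unbiased.

## IV. Role of the Assumptions

This section is not needed for the proof. Its constants may also depend on $f$ and on the example.

Let us first check (8) for data-driven choices, assuming (3) and (4). The Monte Carlo estimate $\hat v_j$ of [6] averages block energies of simulated Gaussian noise, independent of the data. It is unbiased, and (19) with $\mu=0$ gives $\|\hat v_j/v_j-1\|_{16}\le CL_j^{-1/2}$. Since $(1-xz)_+\le(1-x)_++(1-z)_+$ for $x,z\ge0$, it suffices to have

$$E\hat\sigma^2\le C,\qquad P\{\hat\sigma<(1-x)\sigma\}\le Ce^{-nx^2/C},\quad 0<x<1. \tag{20}$$

Let $X_i$ be the empirical coefficients at a scale with $2^j\asymp n$, rescaled to have variance $\sigma^2$. Each involves boundedly many observations, and they split into boundedly many classes of independent variables. For independent nonnegative $U_i$ and $z>0$, we have [9]

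$$P\Big\{\sum(EU_i-U_i)\ge z\Big\}\le\exp\Big\{-z^2\Big/\Big(2\sum EU_i^2\Big)\Big\}.$$

Applied to each class, this gives the tail bound in (20) for two estimates.

i) For the mean square of the $X_i$, take $U_i=X_i^2$. This works for every noise in (1).

ii) For Gaussian noise and $\hat\sigma=\operatorname{median}|X_i|/q$, where $q$ is the upper standard normal quartile, take $U_i=I\{|X_i|\ge(1-x)q\sigma\}$. Its mean is at least $1/2+x/C$.

In both cases $\hat\sigma^2$ is at most a constant times the mean square, so $E\hat\sigma^2\le C$.

For non-Gaussian noise, a median may be miscalibrated. Suppose that (8) holds for $u_j/a$, with a fixed $a\in(0,1)$, and that $a^2c_j\ge1+\eta$ for a fixed $\eta>0$. Then the theorem still holds. The weight built from $(u_j/a,a^2c_j)$ has the same indicator as $\hat w$ and is at least $\hat w\eta/(1+\eta)$, so (12) can be applied to it instead.

We finish with three examples. In each, the variances are known, $j_0$ is fixed, $n$ is a power of two, and $2^J=n/4$. The first two use Gaussian noise, $L_j=2^j$, and the Haar basis with its functions grouped in pairs.

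*Example 1 (unbounded thresholds):* Let $f$ be one wavelet of scale $j_0$, and let $c_j=n^2$. By Markov's inequality, its block is retained with probability $O(1/n)$. The risk of $\hat f$ stays away from zero, while the risk of the oracle is $O(1/n)$.

*Example 2 (thresholds equal to one):* Let $f\equiv1$ and $c_j=1$, so that $\sum_j2^jL_j^{-2}c_j^{-3}$ is bounded. With $d=2^{j+1}$, scale $j$ contributes

$$\sigma^2n^{-1}E\{(\chi_d^2-d)_+^2/\chi_d^2\}\ge1/(Cn)$$

to the risk, by the central limit theorem. The ratio of the two risks thus grows at least like $\log n$. A fixed finite set of scales with $c_j=1$ is harmless, however: there (11) still holds, and for $s\le1$ one can use $|\hat w-w|\le1$ in (15).

*Example 3 (derivative with all scales and eight moments):* Take a cristina biwavelet and a DBWT satisfying (2)–(4) that is exact on the scaling space, with scaling coefficients of variance $O(1/n)$. The prefilter that interpolates the data has these properties. Let $f$ be a nonconstant element of the scaling space. Let the errors be identically distributed and symmetric, with $P(|\epsilon_l|>x)\asymp x^{-9}$ as $x\to\infty$. Choose $c_j=5$ and $L_j=2^{\lceil5j/9\rceil}$.

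Then (6)–(8) hold. The oracle keeps only the scaling part, so its risk for $f'$ is $O(1/n)$.

By (3) and (4), a fixed fraction of the coefficients $\hat d$ at scale $J$ give some error a weight of at least $n^{-1/2}/C$. For each of them, the symmetry of that error implies

$$P(\hat d^{\,2}>5V_J)\ge L_J^{-9/2}/C.$$

On this event the block is retained and $\hat w\ge4/5$. Hence, by (2),

$$E\|\hat f'-f'\|^2\ge C^{-1}4^J\,2^J\,V_JL_J^{-9/2}\asymp n^2L_J^{-7/2}\asymp n^{1/18}\to\infty.$$

Thus, with $J=\log_2n+O(1)$ and only eight moments, the derivative assertion of [6] fails. Some restriction such as (a) or (b) in Theorem 1 is necessary.

## References

[1] T. T. Cai, "Adaptive wavelet estimation: A block thresholding and oracle inequality approach," *Ann. Statist.*, vol. 27, pp. 898–924, 1999.

[2] L. Cavalier and A. B. Tsybakov, "Sharp adaptation for inverse problems with random noise," *Probab. Theory Related Fields*, vol. 123, pp. 323–354, 2002.

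[3] C. Chesneau, J. Fadili, and J.-L. Starck, "Stein block thresholding for image denoising," *Appl. Comput. Harmon. Anal.*, vol. 28, pp. 67–88, 2010.

[4] S. Efromovich, "Multiwavelets and signal denoising," *Sankhya*, ser. A, vol. 63, 2001.

[5] S. Efromovich, "Adaptive estimation of and oracle inequalities for probability densities and characteristic functions," *Ann. Statist.*, vol. 36, pp. 1127–1155, 2008.

[6] S. Efromovich, J. Lakey, M. C. Pereyra, and N. Tymes, Jr., "Data-driven and optimal denoising of a signal and recovery of its derivative using multiwavelets," *IEEE Trans. Signal Processing*, vol. 52, pp. 628–635, 2004.

[7] S. Efromovich and M. Pinsker, "A learning algorithm for nonparametric filtering," *Automat. Remote Contr.*, no. 11, pp. 1434–1440, 1984.

[8] J. Lakey and M. C. Pereyra, "Divergence-free multiwavelets on rectangular domains," *Lecture Notes Pure Appl. Math.*, vol. 212, pp. 203–240, 2000.

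[9] A. Maurer, "A bound on the deviation probability for sums of non-negative random variables," *J. Inequal. Pure Appl. Math.*, vol. 4, art. 15, 2003.

[10] H. P. Rosenthal, "On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables," *Israel J. Math.*, vol. 8, pp. 273–303, 1970.
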